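# A Gap in the Rates of Estimation for Tensor Ising Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mukherjee, Son and Bhattacharya showed that, for the Ising model on a dense hypergraph block model, estimation of the inverse temperature from one sample passes directly from impossible to $\sqrt N$-consistent at a mean-field threshold. We determine how far this extends to $p$-uniform hypergraphs, $p\ge3$, whose maximum degree is at most a constant multiple of the average degree $d$. If $d=o(N)$, every positive inverse temperature is estimable. If $d=\Omega(N)$, then along subsequences there is a threshold below which consistent estimation is impossible, and above which the maximum pseudo-likelihood estimate has error $O_P(d^{-1/(2p-2)})$. The error improves to $O_P(N^{-1/2}+d^{-1/(2p-4)})$ for regular hypergraphs, and to $O_P(N^{-1/2})$ for vertex-transitive ones. We construct examples on which no estimator improves either exponent of $d$, uniformly over an interval of parameters. In particular, the direct jump to $\sqrt N$ holds for all regular $3$-uniform hypergraphs with $d=\Omega(N)$, and the corresponding statement is false for every $p\ge4$. The thresholds of regular hypergraphs fill the whole interval from $1/p$ to the Curie–Weiss threshold, although mean-field theory always predicts the latter.

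## 1. Introduction

The $p$-tensor Ising model describes binary data with interactions among groups of $p$ coordinates. Let $J=(J_{i_1\ldots i_p})$ be a symmetric tensor on $[N]=\{1,\dots,N\}$ that vanishes when two indices coincide. For $\beta\ge0$, the model is the distribution on $\{-1,1\}^N$ given by
$$
\mathbb P_\beta(x)=2^{-N}e^{\beta H_N(x)-F_N(\beta)},\qquad H_N(x)=\sum_{i_1,\dots,i_p}J_{i_1\ldots i_p}x_{i_1}\cdots x_{i_p}.
$$
The log-partition function $F_N$ is convex, with $F_N(0)=F_N'(0)=0$. The tensor is known, and $\beta$ is to be estimated from one sample $X$. Write $m_i(x)=\sum J_{ii_2\ldots i_p}x_{i_2}\cdots x_{i_p}$. The maximum pseudo-likelihood (MPL) estimate is
$$
\hat\beta_N=\inf\Big\{b\ge0:\ H_N(X)=\sum_i m_i(X)\tanh(pb\,m_i(X))\Big\}.
$$
It is called $\sqrt{a_N}$-consistent at $\beta$ if $\sqrt{a_N}(\hat\beta_N-\beta)=O_P(1)$ under $\mathbb P_\beta$.

Mukherjee, Son and Bhattacharya [13] found an all-or-nothing transition for the hypergraph stochastic block model. Below a threshold, $F_N(\beta)$ is bounded and consistent estimation is impossible. Above it, $F_N(\beta)$ has order $N$ and the MPL estimate is $\sqrt N$-consistent. The threshold is the point at which a mean-field variational problem becomes positive. For the complete hypergraph it is the Curie–Weiss threshold
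$$
\beta_p=\inf_{0<t\le1}\frac{I(t)}{t^p},\qquad I(t)=\frac{1+t}2\log(1+t)+\frac{1-t}2\log(1-t).
$$
Here $\beta_2=1/2$, $\beta_3\approx0.672$ and $\beta_4\approx0.689$.

We ask how much of this picture holds for other hypergraphs. A phase of inestimability requires order $N^2$ edges, whatever the value of $p$. For graphs this means that the graph is dense, and Bhattacharya and Mukherjee [3, Theorem 3.3] proved the all-or-nothing transition for convergent dense graphs. For $p\ge3$ there is a whole range between $N^2$ and $N^p$ edges. In this range a product of several spins can order while the individual spins do not, so the mean-field approximation can fail.

We show that the transition is nevertheless a jump whenever the maximum degree is comparable to the average degree $d=\Omega(N)$. Above the threshold, $F_N$ cannot grow like $\log N$, or like a very small power of $N$. The smallest possible jump depends on the class of hypergraphs.

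| Class, with $d=\Omega(N)$ | Slowest rate above the threshold |
|---|---|
| maximum degree $O(d)$ | $d^{1/(2p-2)}$ |
| regular | $\min\{N^{1/2},\,d^{1/(2p-4)}\}$ |
| vertex-transitive | $N^{1/2}$ |

The MPL estimate always achieves these rates. Each class contains examples on which no estimator is uniformly faster over an interval. We also determine all the values that the threshold of a regular hypergraph can take. Nothing is claimed about estimation exactly at the threshold.

### 1.1. Related Work

For $p=2$, Chatterjee [4] proved $\sqrt N$-consistency of the MPL estimate when the interaction matrix has bounded norm and $F_N=\Omega(N)$. The rate $\sqrt{F_N}$ appears in [3] under further conditions, and in Dagan et al. [6, Corollary 10] up to a doubly logarithmic factor. That bounded $F_N$ prevents estimation is shown in [3, 13]. Proposition 2.2 below is a tensor version of these facts, included as a tool. A weighted two-block matrix with an intermediate rate is given in [3, Example 1], and our unweighted examples use the same idea of joining components with different thresholds.

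General mean-field approximations are proved in [2, 5, 8, 10]. Their error bounds grow with $N$, so they do not separate bounded from slowly diverging $F_N$. Mukherjee, Sen and Wu [14] prove a mean-field approximation with error $o(N)$ for cubic tensors under a spectral condition, and apply it to joint estimation. Deb [7] proves central limit theorems for the MPL estimate in the $\sqrt N$ regime. Our main theorem concerns smaller scales and makes no mean-field assumption.

We represent relative entropy by a drift, a discrete form of the method in [8, 12]. Lemma 3.2 conditions on a random set of coordinates, an idea used in [10] and, for hypergraphs with small co-degrees, by Kozma and Samotij [11]. Our result for transitive hypergraphs is in the spirit of the sharpness theorem for pair interactions [1], but its proof is a counting argument.

## 2. Statements of the Main Results

Throughout, $p\ge3$ is fixed. Sequences may be indexed by any infinite set of values of $N$.

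### 2.1. A Gap for the Log-Partition Function

Define
$$
W_{ij}=\sum_{i_3,\dots,i_p}|J_{iji_3\ldots i_p}|,\qquad 
\tau_i=\sum_{i_2,\dots,i_p}J_{ii_2\ldots i_p}^2,\qquad 
\tau=\max_i\tau_i,\qquad \sigma^2=\sum_i\tau_i .
$$
For a vector $y$, put $I(y)=\sum_iI(y_i)$. The mean-field free energy is
$$
\Phi_N(\beta)=\max_{y\in[-1,1]^N}\{\beta H_N(y)-I(y)\}.
$$
It satisfies $0\le\Phi_N\le F_N$.

**Theorem 2.1.** *Fix $\kappa\ge1$ and $0<\beta<\beta'$. There are $K,c>0$, depending only on $p,\kappa,\beta,\beta'$, with the following property. Suppose that*
$$
\max_i\sum_jW_{ij}\le\kappa,\qquad \sigma\le\kappa,\qquad F_N(\beta)\ge K .
$$

1. *Then $F_N(\beta')\ge c\,\tau^{-1/(p-1)}$.*
2. *If also $\Phi_N(\beta')=0$, then $F_N(\beta')\ge c\,\tau^{-1/(p-2)}$.*

The constants do not depend on $N$, and the entries of $J$ may have either sign. The proof shows that a moderately large value of $H_N$ has only two possible sources. One is a strong bias of individual spins, which is controlled by $\Phi_N$. The other is a weak bias whose effect is quadratic. A bias of the second kind can be multiplied by a large factor, and this multiplies its energy and its entropy by the same amount, to leading order.

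### 2.2. Ising Models on Hypergraphs

Let $G_N$ be a $p$-uniform hypergraph on $[N]$ with average degree $d=d_N\ge1$. Call it *$\kappa$-balanced* if its maximum degree is at most $\kappa d$. A sequence is *balanced* if this holds with a fixed $\kappa$. We take $J$ to be the adjacency tensor divided by $(p-1)!\,d$. With $x_e=\prod_{i\in e}x_i$, this gives
$$
H_N(x)=\frac pd\sum_{e\in E(G_N)}x_e,\qquad \max_xH_N(x)=N .
$$
For a $\kappa$-balanced hypergraph,
$$
\sum_jW_{ij}\le\kappa,\qquad \tau\le\frac\kappa d,\qquad \sigma^2=\frac{N}{(p-1)!\,d}. \tag{2.1}
$$
If $G_N$ is regular, the AM–GM inequality gives $H_N(y)\le\sum_i|y_i|^p$. Using this bound and testing constant vectors, we obtain
$$
\Phi_N(\beta)=0\ \text{ if $G_N$ is regular and }\beta\le\beta_p,\qquad 
\Phi_N(\beta)=\Omega(N)\ \text{ if }\beta>\beta_p. \tag{2.2}
$$

The following proposition converts bounds on $F_N$ into statistical statements.

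**Proposition 2.2.** *Let $G_N$ be balanced, let $\beta>0$, and let $0\le b_1<b_2$.*

1. *If $F_N(\beta)\to\infty$, the MPL estimate is $\sqrt{F_N(\beta)}$-consistent at $\beta$.*
2. *If $F_N(b_2)=O(1)$, no estimator is consistent at both $b_1$ and $b_2$.*
3. *There is $c=c(b_1,b_2)>0$ such that every estimator $\tilde\beta$ satisfies*
$$
\sup_{b\in[b_1,b_2]}\mathbb P_b\Big(|\tilde\beta-b|\ge \frac c{\sqrt{1+F_N(b_2)}}\Big)\ge\frac14 .
$$

Thus, if $F_N(\beta)=\Theta(a_N)$ at every point of an open interval and $a_N\to\infty$, the optimal rate on that interval is $\sqrt{a_N}$. Since $F_N(\beta)\le\beta N$, no rate faster than $\sqrt N$ is attainable uniformly on an interval.

We always have $F_N(\beta)=\Omega(N/d)$ for $\beta>0$ (Lemma 4.1). Hence the MPL estimate is consistent at every $\beta>0$ for a balanced sequence with $d=o(N)$. To describe the remaining case, say that a sequence *has threshold* $\beta_c$ if $F_N(\beta)=O(1)$ for $\beta<\beta_c$ and $F_N(\beta)\to\infty$ for $\beta>\beta_c$.

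**Theorem 2.3.** *Let $G_N$ be $\kappa$-balanced, with $d=\Omega(N)$. Every subsequence has a further subsequence with a threshold. Along any subsequence with threshold $\beta_c$, the following hold.*

1. *We have $1/(p\kappa)\le\beta_c\le\beta_p$.*
2. *No estimator is consistent at two distinct points of $[0,\beta_c)$.*
3. *For every $\beta>\beta_c$, we have $F_N(\beta)=\Omega(a_N)$ and the MPL estimate is $\sqrt{a_N}$-consistent, where*
$$
a_N=\begin{cases}
d^{1/(p-1)}&\text{in general},\\
\min\{N,\ d^{1/(p-2)}\}&\text{if the $G_N$ are regular},\\
N&\text{if the $G_N$ are vertex-transitive}.
\end{cases}
$$

The all-or-nothing transition of [13] therefore holds, along subsequences, in three settings:

- all hypergraphs with $\Omega(N^p)$ edges, which are automatically balanced;
- all regular hypergraphs with $\Omega(N^{p-1})$ edges;
- all vertex-transitive hypergraphs with $\Omega(N^2)$ edges.

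### 2.3. Optimality of the Exponents

The next theorem shows that the first two edge counts cannot be lowered. It also shows that the rates between those of Theorem 2.3 and $\sqrt N$ all occur.

**Theorem 2.4.** *Let $d_N\ge N$ and $a_N=o(N)$.*

1. *If $a_N\ge d_N^{1/(p-1)}$, there is a balanced sequence with threshold $\beta_c=2^{1-p}\beta_p$ and the properties below.*
2. *If $p\ge4$ and $a_N\ge d_N^{1/(p-2)}$, there is a regular sequence with threshold $\beta_c=(1-1/p)\beta_{p-1}$ and the properties below.*

*In both cases the hypergraphs have $\Theta(N)$ vertices and average degree $\Theta(d_N)$, and*
$$
F_N(\beta)=\Theta(a_N)\qquad\text{for all }\beta\text{ in the nonempty interval }(\beta_c,\beta_p).
$$
*The optimal rate of estimation on this interval is therefore $\sqrt{a_N}$.*

**Example.** Take $p=4$, $d_N=N$ and $a_N=\sqrt N$ in part (2). For these regular hypergraphs, estimation is impossible below $\frac34\beta_3\approx0.504$. The optimal rate is $N^{1/4}$ between this point and $\beta_4\approx0.689$, and it is $N^{1/2}$ above $\beta_4$. By Theorem 2.3, regular $3$-uniform hypergraphs have no such intermediate phase above a threshold.

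### 2.4. Location of the Threshold

The co-degree of two vertices is the number of edges containing both. When co-degrees are small, the mean-field problem is accurate enough to locate the threshold.

**Proposition 2.5.** *Let $G_N$ be balanced, with maximum co-degree $o(d)$. For fixed $0<\beta<\beta'$,*
$$
F_N(\beta)\le\Phi_N(\beta')+O(N/d).
$$
*If the $G_N$ are also regular, then $F_N(\beta)=O(N/d)$ for $\beta<\beta_p$ and $F_N(\beta)=\Theta(N)$ for $\beta>\beta_p$.*

The co-degree condition is automatic if $d/N^{p-2}\to\infty$. The regular hypergraphs $B_{p-1}(n)$ of Section 5.2 have $d=\Theta(N^{p-2})$ and threshold strictly below $\beta_p$, so this density cannot be lowered either.

By (2.2), mean-field theory predicts the threshold $\beta_p$ for every regular hypergraph. Our last result gives the exact extent to which this prediction can fail.

**Theorem 2.6.** *The set of thresholds of sequences of regular $p$-uniform hypergraphs with $d=\Omega(N)$ is exactly $[1/p,\beta_p]$. Every value is attained with $d=\Theta(N)$.*

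At $p=2$ the two endpoints coincide, which agrees with the single threshold for regular graphs in [3].

### 2.5. Organization

Theorem 2.1 is proved in Section 3 and Theorem 2.3 in Section 4. Section 5 contains the proofs of Proposition 2.5 and Theorems 2.4 and 2.6. Proposition 2.2 is proved in Appendix A.

## 3. Proof of Theorem 2.1

Constants $C,c>0$ depend only on $p,\kappa,\beta,\beta'$ and on any subscripts. Let $T$ be the $p$-linear form with coefficients $J$. Write $T_k(v,z)$ for its value on $k$ copies of $v$ and $p-k$ copies of $z$, so that
$$
H_N(z+v)=\sum_{k=0}^p\binom pkT_k(v,z). \tag{3.1}
$$
The matrix $W$ is symmetric with row sums at most $\kappa$. Hence, with $\|\cdot\|$ the Euclidean norm,
$$
|T(x^1,\dots,x^p)|\le\kappa\|x^1\|\,\|x^2\|\prod_{r\ge3}\|x^r\|_\infty. \tag{3.2}
$$
By symmetry, any two arguments may carry the Euclidean norms. We also use $y^2/2\le I(y)\le y^2/2+y^4$ on $[-1,1]$.

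For a random sign vector $X$, let $D(X)$ be the relative entropy of its law with respect to the uniform law. The Gibbs variational principle states that
$$
F_N(b)=\max_X\{b\,\mathbb EH_N(X)-D(X)\}.
$$
Given $X$, put
$$
\mathcal F_i=\sigma(X_1,\dots,X_i),\qquad u_i=\mathbb E[X_i\mid\mathcal F_{i-1}],\qquad \xi=X-u.
$$
We call $u$ the *drift* and $\xi$ the *noise* of $X$. The chain rule gives $D(X)=\mathbb EI(u)$.

A random vector $v$ is *predictable* if each $v_i$ is $\mathcal F_{i-1}$-measurable. A random vector $z$ is *centered* if each $z_i$ is $\mathcal F_i$-measurable, $\mathbb E[z_i\mid\mathcal F_{i-1}]=0$ and $|z_i|\le2$. For a tuple $\mathbf j$, write $z_{\mathbf j}=\prod_{j\in\mathbf j}z_j$.

The following two lemmas are proved in Sections 3.1 and 3.2. Of the hypotheses of Theorem 2.1, they use only the bound on the row sums of $W$, and their constants do not depend on $\beta,\beta'$.

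**Lemma 3.1.** *Let $z$ be centered and $v$ predictable.*

1. *If $\|z+v\|_\infty\le1$ almost surely, then $F_N(b)\ge b\,\mathbb EH_N(z+v)-\mathbb EI(v)$ for all $b\ge0$.*
2. *Let $q\ge2$, and let $\mathbf j$ run over tuples of distinct indices of a fixed length at most $p$. For any deterministic array $(c_{\alpha\mathbf j})$,*
$$
\mathbb E\Big[\Big(\sum_\alpha\Big(\sum_{\mathbf j}c_{\alpha\mathbf j}z_{\mathbf j}\Big)^2\Big)^{q/2}\Big]\le C_q\Big(\sum_{\alpha,\mathbf j}c_{\alpha\mathbf j}^2\Big)^{q/2}.
$$
3. *We have $\mathbb ET_0(v,z)=0$ and $|\mathbb ET_1(v,z)|\le C\sigma(\mathbb E\|v\|^2)^{1/2}$.*

**Lemma 3.2.** *Let $0<\eta\le1/2$, and suppose that $W_{ij}\le\eta^{p-1}$ for all $i,j$. For every predictable $v\in[-1,1]^N$ and $1\le k\le p-1$,*
$$
|\mathbb ET_k(v,\xi)|\le C\sqrt\eta\,\big(\mathbb EI(v)+\eta^{1-p}\sigma^2\big).
$$

We first deduce the theorem from these lemmas. Put $b=(\beta+\beta')/2$ and $\gamma=\beta'-b$.

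**Proof of part (2).** We use a small constant $\varepsilon>0$, a constant $\theta>0$ that is sufficiently small in terms of $\varepsilon$, and a constant $K$ that is sufficiently large in terms of $\varepsilon$. Constants written $C$ do not depend on these choices.

*Step 1: A measure of controlled entropy.* There is $t\ge K/(2\beta)$ such that $\mathbb P_0(H_N\ge t)\ge e^{-bt}$. Otherwise, integrating the tail would give
$$
e^K\le\mathbb E_0e^{\beta H_N}\le e^{K/2}+\beta/\gamma,
$$
which is false for large $K$. For this $t$ we have $F_N(\beta')\ge\gamma t$. The conclusion follows unless
$$
t^{p-2}\tau\le\theta, \tag{3.3}
$$
so we assume (3.3) from now on. We may also assume $t\ge\varepsilon^{-2}$.

Let $X$ be uniform on $\{H_N\ge t\}$, and write $D=D(X)\le bt$. The density of $X$ is constant on its support, so $\prod_i(1+u_iX_i)=e^D$ almost surely. Moreover,
$$
\mathbb E\big[(1+u_iX_i)^{-1/2}\mid\mathcal F_{i-1}\big]=\frac{\sqrt{1+u_i}+\sqrt{1-u_i}}2\le e^{-u_i^2/8}.
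$$
Iterating this bound gives $\mathbb Ee^{\|u\|^2/8}\le e^{D/2}$. Consequently,
$$
\mathbb E\|u\|^{2q}\le C_qt^q\qquad\text{for every }q>0. \tag{3.4}
$$

Set $\delta=\varepsilon^{-2}\sqrt{t\tau}$. By (3.3), $\delta\le\varepsilon$ when $\theta\le\varepsilon^6$. The predictable vectors
$$
a_i=u_i\mathbf 1\{|u_i|>\varepsilon\},\qquad v_i=u_i\mathbf 1\{|u_i|\le\delta\}
$$
then have disjoint supports, and therefore
$$
\mathbb EI(a)+\tfrac12\mathbb E\|v\|^2\le bt. \tag{3.5}
$$

We expand the inequality $t\le\mathbb EH_N(\xi+u)$ using (3.1). By Lemma 3.1(3), the terms $k=0,1$ contribute at most $C\sqrt t\le C\varepsilon t$. For $k\ge3$, replace the copies of $u$ by $a$ one at a time. Since $\|u-a\|_\infty\le\varepsilon$, (3.2) gives
$$
\mathbb E|T_k(u,\xi)-T_k(a,\xi)|\le C\varepsilon t\qquad(3\le k\le p). \tag{3.6}
$$

*Step 2: The terms $3\le k\le p-1$ are negligible.* This step is needed only when $p\ge4$. Put $\eta=\varepsilon^2$, and call a pair $\{i,j\}$ *heavy* if $W_{ij}>\eta^{p-1}$. Each index belongs to at most $M=\kappa\eta^{1-p}$ heavy pairs.

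Write $J=J'+J''$, where $J'$ retains the entries whose indices contain no heavy pair. Let $T'$ and $T''$ be the corresponding forms. Lemma 3.2 applies to $J'$. For large $K$ it gives
$$
|\mathbb ET'_k(a,\xi)|\le C\varepsilon(bt+\eta^{1-p}\kappa^2)\le C\varepsilon t .
$$

To treat $J''$, define for $S\in[N]^k$
$$
g_S=\sum_{\mathbf j}J''_{S\mathbf j}\xi_{\mathbf j},\qquad R^2=\max_i\sum_{S:\,S_1=i}g_S^2 .
$$
Lemma 3.1(2) with $q=2p-4$ gives
$$
\mathbb ER^{2p-4}\le C\sum_i\tau_i^{p-2}\le C\tau^{p-3}. \tag{3.7}
$$
Let $L$ be the support of $a$, and let $n=|L|\le\varepsilon^{-2}\|u\|^2$. Then $|T''_k(a,\xi)|\le\sum_{S\in L^k}|g_S|$. We split this sum into two parts.

- Suppose that $k\le p-2$, or that $k=p-1$ and $S$ contains a heavy pair. There are at most $CMn^{p-2}$ such tuples in $L^k$. By Cauchy–Schwarz, they contribute at most $(CMn^{p-2})^{1/2}(nR^2)^{1/2}$.
- Suppose that $k=p-1$ and $S$ contains no heavy pair. If $J''_{Sj}\ne0$, then $j$ forms a heavy pair with a member of $S$. So $g_S$ has at most $pM$ nonzero terms, and $g_S^2\le4pM\sum_jJ_{Sj}^2$. These tuples contribute at most $(n^{p-1})^{1/2}(4pMn\tau)^{1/2}$.

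Taking expectations and using (3.4) and (3.7),
$$
\begin{aligned}
\mathbb E|T''_k(a,\xi)|
&\le C_\varepsilon\Big(t^{\frac{p-1}2}\tau^{\frac{p-3}{2p-4}}+t^{\frac p2}\tau^{\frac12}\Big)\\
&=C_\varepsilon t\Big((t^{p-2}\tau)^{\frac{p-3}{2p-4}}+(t^{p-2}\tau)^{\frac12}\Big).
\end{aligned}
$$
By (3.3), this is at most $\varepsilon t$ for small $\theta$. Together with (3.6), we obtain $|\mathbb ET_k(u,\xi)|\le C\varepsilon t$ for $3\le k\le p-1$.

*Step 3: The quadratic term.* Let $J(\xi)$ be the local interaction matrix of [13], with entries $\sum_{\mathbf j}J_{ii'\mathbf j}\xi_{\mathbf j}$. Then $T_2(u,\xi)=u^\top J(\xi)u$. If $r_i$ is the Euclidean norm of its $i$-th row, Lemma 3.1(2) gives $\mathbb E\sum_ir_i^4\le C\sum_i\tau_i^2\le C\tau$. By Hölder's inequality,
$$
\begin{aligned}
|T_2(u,\xi)-T_2(v,\xi)|
&\le2\|u\|\sum_{i:\,|u_i|>\delta}|u_i|r_i\\
&\le2\|u\|\big(\delta^{-2/3}\|u\|^2\big)^{3/4}\Big(\sum_ir_i^4\Big)^{1/4}.
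\end{aligned}
$$
By (3.4), the expectation is at most $C\delta^{-1/2}t^{5/4}\tau^{1/4}=C\varepsilon t$.

Now define the centered vector
$$
\zeta_i=(1-\varepsilon)\frac{\xi_i}{1+|u_i|},\qquad\text{so that}\quad\|\zeta\|_\infty\le1-\varepsilon.
$$
Dividing each $\xi_i$ by $1+|u_i|$ moves $\xi$ by at most $\|u\|$ in Euclidean norm. By (3.2), with one copy of $v$ in the supremum norm, this changes $T_2(v,\xi)$ by at most $C\delta\|u\|^2$. The factor $1-\varepsilon$ changes it by at most a further $C\varepsilon\|u\|^2$.

Put $Q=\binom p2\mathbb ET_2(v,\zeta)$. Collecting all the terms of the expansion,
$$
t\le\mathbb EH_N(a)+Q+C\varepsilon t .
$$
Since $\Phi_N(\beta')=0$, we have $\beta'H_N(a)\le I(a)$. With (3.5), this yields
$$
\beta'Q-\tfrac12\mathbb E\|v\|^2\ge(\gamma-C\varepsilon)t. \tag{3.8}
$$

*Step 4: Amplification.* Let $s=\varepsilon/\delta\ge1$. Then $\|sv\|_\infty\le\varepsilon$ and $\|\zeta+sv\|_\infty\le1$. Expand $\mathbb EH_N(\zeta+sv)$ using (3.1).

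- The terms $k=0,1$ are at most $Cs\sqrt t\le C\varepsilon s^2t$ in absolute value.
- The term $k=2$ equals $s^2Q$.
- Each term with $k\ge3$ is at most $C\varepsilon s^2t$ in absolute value, by (3.2).

Also $I(sv)\le(\frac12+\varepsilon^2)s^2\|v\|^2$. Lemma 3.1(1) and (3.8) now give, for small $\varepsilon$,
$$
F_N(\beta')\ge s^2(\gamma-C\varepsilon)t\ge\frac\gamma2s^2t=\frac{\gamma\varepsilon^6}{2\tau}.
$$
Since $\tau\le\kappa^2$, this is at least $c\,\tau^{-1/(p-2)}$. $\square$

**Proof of part (1).** If $\Phi_N(b)=0$, apply part (2) with $b$ in place of $\beta'$. The claim follows because $F_N$ is increasing and $\tau\le\kappa^2$.

Otherwise there is $y\ne0$ with $bH_N(y)>I(y)\ge\|y\|^2/2$. Put $\varepsilon=1/(4bp\kappa)$ and $a_i=y_i\mathbf 1\{|y_i|>\varepsilon\}$. By (3.2) and Cauchy–Schwarz,
$$
\begin{aligned}
H_N(y)&\le p\kappa\varepsilon\|y\|^2+H_N(a)\\
&\le\frac{\|y\|^2}{4b}+\sum_i|a_i|\sqrt\tau\,\|y\|^{p-1}
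\le\frac{\|y\|^2}{4b}+\frac{\sqrt\tau}\varepsilon\|y\|^{p+1}.
\end{aligned}
$$
Hence $\|y\|^2\ge c\,\tau^{-1/(p-1)}$. Finally,
$$
F_N(\beta')\ge\beta'H_N(y)-I(y)\ge\gamma H_N(y)\ge c\|y\|^2 .\qquad\square
$$

### 3.1. Proof of Lemma 3.1

If a sign vector $A$ is adapted to a filtration $(\mathcal G_i)$, the chain rule and the convexity of $I$ give
$$
D(A)\le\sum_i\mathbb E\,I\big(\mathbb E[A_i\mid\mathcal G_{i-1}]\big). \tag{3.9}
$$
Suppose that $y\in[-1,1]^N$ is adapted to $(\mathcal F_i)$. A *rounding* of $y$ is the vector $Y_i=\operatorname{sign}(y_i-U_i)$, where the $U_i$ are independent uniform variables on $[-1,1]$, independent of $X$. Given $X$, its coordinates are independent with means $y_i$.

For (1), let $Y$ be a rounding of $z+v$ and let $\mathcal G_i=\sigma(X_j,U_j:j\le i)$. Then $\mathbb E[Y_i\mid\mathcal G_{i-1}]=v_i$, so $D(Y)\le\mathbb EI(v)$. By multilinearity, $\mathbb EH_N(Y)=\mathbb EH_N(z+v)$. The Gibbs variational principle gives the claim.

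For (2), the same entropy bound shows that a rounding $Z$ of $z/2$ is uniform. A homogeneous multilinear polynomial $f$ of degree $r$ satisfies $f(z)=2^r\mathbb E[f(Z)\mid X]$. By Jensen's inequality, it suffices to prove the bound for $Z$.

Bonami's inequality [15, Theorem 9.21] states that $\|f(Z)\|_{L^q}\le(q-1)^{r/2}\|f(Z)\|_{L^2}$. Apply it to $f_\alpha(Z)=\sum_{\mathbf j}c_{\alpha\mathbf j}Z_{\mathbf j}$ and use the triangle inequality in $L^{q/2}$:
$$
\Big\|\sum_\alpha f_\alpha(Z)^2\Big\|_{L^{q/2}}\le(q-1)^r\sum_\alpha\mathbb Ef_\alpha(Z)^2\le(q-1)^r\,r!\sum_{\alpha,\mathbf j}c_{\alpha\mathbf j}^2 .
$$

For (3), each monomial of $T_0(v,z)=H_N(z)$ has mean zero, by conditioning just before its largest index. The bound on $T_1$ follows from Cauchy–Schwarz and part (2) with $q=2$. $\square$

### 3.2. Proof of Lemma 3.2

Write $D=\mathbb EI(v)$. Let $Y$ and $Z$ be roundings of $v$ and $\xi/2$, constructed from independent families of uniform variables. Then $\mathbb ET_k(v,\xi)=2^{p-k}\mathbb ET_k(Y,Z)$.

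Let $\Pi\subseteq[N]$ contain each index with probability $\eta$, independently of the other indices and of everything else. For a tuple $\mathbf j=(j_1,\dots,j_{p-1})$ of distinct indices, put
$$
A_{\mathbf j}=Y_{j_1}\cdots Y_{j_k}Z_{j_{k+1}}\cdots Z_{j_{p-1}},\qquad 
\chi_{\mathbf j}=\eta^{1-p}\mathbf 1\{\mathbf j\subseteq\Pi\},\qquad 
V_i=\sum_{\mathbf j}J_{i\mathbf j}\chi_{\mathbf j}A_{\mathbf j}.
$$
Let $Y_\Pi,Z_\Pi$ be the restrictions to $\Pi$, and let $\mu_i=\mathbb E[Z_i\mid\Pi,Y_\Pi,Z_\Pi]$. Since $V$ is a function of $(\Pi,Y_\Pi,Z_\Pi)$,
$$
(1-\eta)\,\mathbb ET_k(Y,Z)=\mathbb E\sum_{i\notin\Pi}Z_iV_i=\mathbb E\sum_{i\notin\Pi}\mu_iV_i. \tag{3.10}
$$

We first bound $\mu$. Fix $\Pi$ and list the coordinates of $(Y_\Pi,Z)$ by increasing index, with $Y_i$ before $Z_i$. Given $\mathcal F_{i-1}$ and the previously listed coordinates, $Y_i$ has mean $v_i$ and $Z_i$ has mean zero. By (3.9),
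$$
D(Y_\Pi,Z)\le\sum_{i\in\Pi}\mathbb EI(v_i). \tag{3.11}
$$
If instead we list $Y_\Pi,Z_\Pi$ first, the chain rule and Jensen's inequality give $D(Y_\Pi,Z)\ge\sum_{i\notin\Pi}\mathbb EI(\mu_i)$. Averaging over $\Pi$,
$$
\mathbb E\sum_{i\notin\Pi}\mu_i^2\le2\eta D. \tag{3.12}
$$

We next bound $V$. By (3.11) with $\Pi=[N]$, the $2N$-dimensional sign vector $(Y,Z)$ has relative entropy at most $D$. Decompose it into its own drift and noise. Let $h_j$ be the sum of the absolute values of the two drift coordinates with index $j$. Then $\mathbb E\|h\|^2\le4D$.

Let $V'$ be obtained from $V$ by replacing $(Y,Z)$ with its noise. Lemma 3.1(2), applied conditionally on $\Pi$, gives
$$
\mathbb E\|V'\|^2\le C\sum_{i,\mathbf j}J_{i\mathbf j}^2\,\mathbb E\chi_{\mathbf j}^2=C\eta^{1-p}\sigma^2 .
$$
Replacing one factor at a time shows that
$$
|V_i-V'_i|\le C\sum_{\mathbf j}|J_{i\mathbf j}|\,\chi_{\mathbf j}\,h(\mathbf j),\qquad h(\mathbf j)=\sum_{j\in\mathbf j}h_j .
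$$
The expectation $\mathbb E\chi_{\mathbf j}\chi_{\mathbf j'}$ equals $1$ for disjoint tuples and is always at most $\eta^{1-p}$. The hypothesis on $W$ therefore gives, for fixed $i$ and $\mathbf j$,
$$
\sum_{\mathbf j'}|J_{i\mathbf j'}|\,\mathbb E\chi_{\mathbf j}\chi_{\mathbf j'}\le\kappa+\eta^{1-p}(p-1)\sum_{j\in\mathbf j}W_{ij}\le\kappa+p^2 .
$$
Using $2h(\mathbf j)h(\mathbf j')\le h(\mathbf j)^2+h(\mathbf j')^2$ and the independence of $h$ and $\Pi$, we get
$$
\mathbb E\|V-V'\|^2\le C\sum_{i,\mathbf j}|J_{i\mathbf j}|\,\mathbb Eh(\mathbf j)^2\le CD .
$$
Thus $\mathbb E\|V\|^2\le C(D+\eta^{1-p}\sigma^2)$. The lemma follows from (3.10), (3.12) and Cauchy–Schwarz. $\square$

## 4. Proof of Theorem 2.3

We begin with two bounds from the high-temperature expansion. The second is a multi-spin form of the mean-field bound of Griffiths [9].

**Lemma 4.1.** *For every $\beta>0$ we have $F_N(\beta)=\Omega(N/d)$. If $G_N$ is $\kappa$-balanced and $\beta<1/(p\kappa)$, then*
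$$
F_N(\beta)\le\frac{p\beta^2}{1-p\kappa\beta}\cdot\frac Nd .
$$

*Proof.* Put $\lambda=\tanh(p\beta/d)$. For $S\subseteq[N]$, let $\Sigma_S$ be the sum of $\lambda^{|\Gamma|}$ over the edge sets $\Gamma$ whose set of odd-degree vertices is $S$. Expanding $\prod_e(1+\lambda x_e)$ gives
$$
e^{F_N(\beta)}=\cosh(p\beta/d)^{|E(G_N)|}\,\Sigma_\emptyset,\qquad \mathbb E_\beta\prod_{i\in S}X_i=\frac{\Sigma_S}{\Sigma_\emptyset}. \tag{4.1}
$$
The first claim follows from $\Sigma_\emptyset\ge1$ and $|E(G_N)|=Nd/p$.

If $i\in S$, every $\Gamma$ counted by $\Sigma_S$ contains an edge through $i$. Removing that edge gives $\Sigma_S\le\lambda\sum_{e\ni i}\Sigma_{S\triangle e}$. At most one edge equals $S$. Hence $M=\max_{S\ne\emptyset}\Sigma_S/\Sigma_\emptyset$ satisfies
$$
M\le\frac{p\beta}d(1+\kappa dM).
$$
The second claim follows from $F_N(\beta)\le\beta F_N'(\beta)\le\beta NM$. $\square$

By a diagonal argument, every subsequence has a further subsequence along which $F_N(\beta)$ converges in $[0,\infty]$ for all rational $\beta>0$. Since $F_N$ is increasing, this subsequence has a threshold. Part (1) follows from Lemma 4.1 and (2.2). Part (2) follows from Proposition 2.2(2).

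For part (3), by Proposition 2.2(1) it suffices to bound $F_N(\beta)$ from below. By (2.1), $\sigma=O(1)$ and $\tau=O(1/d)$. Choose $\beta_0\in(\beta_c,\beta)$. Since $F_N(\beta_0)\to\infty$, Theorem 2.1(1) applied to $\beta_0<\beta$ gives
$$
F_N(\beta)=\Omega(d^{1/(p-1)})\qquad\text{for all }\beta>\beta_c. \tag{4.2}
$$
Suppose that $G_N$ is regular. If $\beta\le\beta_p$, then $\Phi_N(\beta)=0$, and Theorem 2.1(2) gives $F_N(\beta)=\Omega(d^{1/(p-2)})$. If $\beta>\beta_p$, then $F_N(\beta)=\Omega(N)$ by (2.2).

### 4.1. The Vertex-Transitive Case

Call a sequence of edges, with repetitions allowed, *even* if every vertex lies in an even number of its terms. Call it *connected* if its edges form a connected hypergraph. Let $e_k$ be the number of even sequences of length $k$, multiplied by $(p/d)^k/k!$. Define $c_k$ in the same way for connected even sequences.

Expanding the exponential gives $e^{F_N(\beta)}=1+\sum_{k\ge1}e_k\beta^k$. The connected components of an even sequence are even. The exponential formula for set partitions therefore yields
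$$
F_N(\beta)\le\sum_{k\ge1}c_k\beta^k\le e^{F_N(\beta)}. \tag{4.3}
$$

**Lemma 4.2.** *Let $G_N$ be vertex-transitive, let $0<\varepsilon<1$, and put $\psi(\varepsilon)=-p\{2\varepsilon\log\varepsilon+\log(1-\varepsilon)\}$. If $pk\ell\le\varepsilon N$, then*
$$
e_{k\ell}\ge\frac{c_k^\ell}{2\,\ell!}\,e^{-\psi(\varepsilon)k\ell}.
$$

*Proof.* Let $n_k$ be the number of connected even sequences of length $k$. We may assume that $n_k>0$. Partition $[k\ell]$ into $\ell$ blocks of size $k$, ordered by their smallest elements, and place a connected even sequence on each block. There are
$$
\frac{(k\ell)!}{k!^\ell\,\ell!}\,n_k^\ell
$$
such arrangements, and each produces an even sequence of length $k\ell$.

Consider the $m=pk\ell$ pairs $(r,i)$ in which $i$ is a vertex of the edge at position $r$. Label $(r,i)$ by the number of blocks that precede the block of $r$ and have an edge containing $i$.

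By transitivity, a uniform connected even sequence covers any given vertex with probability at most $pk/N$. In a uniform arrangement the sequences on different blocks are independent, so each label has mean at most $\varepsilon$. By Markov's inequality, at least half of the arrangements have label sum at most $2\varepsilon m$. The number of label vectors with such a sum is at most
$$
\varepsilon^{-2\varepsilon m}\Big(\sum_{j\ge0}\varepsilon^j\Big)^m=e^{\psi(\varepsilon)k\ell}.
$$

Finally, the resulting sequence and its labels determine the arrangement. Two positions whose edges share a vertex are in the same block exactly when their labels at that vertex agree. Each block is connected, so this recovers the partition. Dividing the number of retained arrangements by the number of label vectors proves the lemma. $\square$

Fix $\beta>\beta_c$ and put $\rho=\frac14\log(\beta/\beta_c)$. Choose $\varepsilon$ with $\psi(\varepsilon)\le\rho$. Then choose $0<\beta_-<\beta_c<\beta_+$ such that
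$$
\log(\beta/\beta_+)\ge3\rho,\qquad \log(\beta_+/\beta_-)\le\frac\rho{3p}.
$$
Let $k_0=3\rho^{-1}\log N$. By (4.3) and (4.2),
$$
\sum_{k\le k_0}c_k\beta_+^k\le N^{1/p}e^{F_N(\beta_-)}=O(N^{1/p}),\qquad 
\sum_{k\ge1}c_k\beta_+^k=\Omega(N^{1/(p-1)}).
$$
For large $N$, there is therefore some $k>k_0$ with $c_k\beta_+^k\ge k^{-2}$. It satisfies $c_k\beta^k\ge k^{-2}e^{3\rho k}$.

If $pk>\varepsilon N$, this already gives $F_N(\beta)=\Omega(N)$. Otherwise take $\ell=\lfloor\varepsilon N/(pk)\rfloor$, so that $k\ell\ge\varepsilon N/(2p)$. Since $k,\ell\le N$ and $3\log N\le\rho k$, Lemma 4.2 gives
$$
F_N(\beta)\ge\log(e_{k\ell}\beta^{k\ell})\ge3\rho k\ell-3\ell\log N-\rho k\ell-\log2\ge\rho k\ell-\log2 .
$$
This is $\Omega(N)$, and Theorem 2.3 is proved. $\square$

## 5. Proofs from Sections 2.3 and 2.4

### 5.1. Proof of Proposition 2.5

The entry $W_{ij}$ is the co-degree of $i,j$ divided by $(p-1)d$. Hence Lemma 3.2 applies with any fixed $\eta$ once $N$ is large. Take $X\sim\mathbb P_\beta$, with drift $u$. By (3.1), Lemma 3.1(3) and Lemma 3.2,
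$$
\begin{aligned}
F_N(\beta)&=\beta\,\mathbb EH_N(X)-\mathbb EI(u)\\
&\le\mathbb E\big[\beta H_N(u)-(1-C\beta\sqrt\eta)I(u)\big]+C_\eta\beta\sigma^2 .
\end{aligned}
$$
Choose $\eta$ so that $1-C\beta\sqrt\eta\ge\beta/\beta'$. The last expectation is then at most $(\beta/\beta')\Phi_N(\beta')$, and $\sigma^2\le N/d$. The statement for regular hypergraphs follows from (2.2). $\square$

### 5.2. Proof of Theorem 2.4

For $2\le k\le p$, let $B_k(n)$ be the hypergraph on $[n]\times[p]$ with edges
$$
\{(x_1,1),\dots,(x_{k-1},k-1)\}\cup\{(x_k,k),(x_k,k+1),\dots,(x_k,p)\},\qquad x_1,\dots,x_k\in[n].
$$
It is regular of degree $n^{k-1}$.

Its Hamiltonian depends on the spins at $(x,k),\dots,(x,p)$ only through their product. Under $\mathbb P_0$, these products and the remaining spins are independent uniform signs. In these variables, the Hamiltonian is $p/k$ times that of the complete $k$-partite $k$-uniform hypergraph with parts of size $n$. The latter has degree $n^{k-1}$ and co-degrees at most $n^{k-2}$.

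Consider a disjoint union of copies of $B_k(n)$, with $N'$ vertices in total and $n\to\infty$. Its log-partition function $F$ satisfies
$$
F(\beta)=\begin{cases}
O(N'/n^{k-1})&\text{if }\beta<k\beta_k/p\text{ and }k\ge3,\\
\Theta(N')&\text{if }\beta>k\beta_k/p\text{ and }k\ge2.
\end{cases} \tag{5.1}
$$
The first line is Proposition 2.5 with $k$ in place of $p$. The second follows by testing a constant vector in the mean-field problem for the new variables.

For part (1), put $n=\lceil d_N^{1/(p-1)}\rceil$. Take the disjoint union of $\lceil N/n\rceil$ copies of $B_p(n)$ and $\lceil a_N/n\rceil$ copies of $B_p(2n)$. The two families have $\Theta(N)$ and $\Theta(a_N)$ vertices respectively. The average degree is $(1+o(1))n^{p-1}$, and the sequence is $2^{p-1}$-balanced.

The log-partition function is the sum of those of the two families, evaluated at $(1+o(1))\beta$ and $(2^{p-1}+o(1))\beta$ respectively. By (5.1) and $d_N\ge N$, it is $O(1)$ below $2^{1-p}\beta_p$ and $\Theta(a_N)$ on $(2^{1-p}\beta_p,\beta_p)$.

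For part (2), put $r=\lceil d_N^{1/((p-1)(p-2))}\rceil$. Take the disjoint union of $\lceil N/r^{p-2}\rceil$ copies of $B_p(r^{p-2})$ and $\lceil a_N/r^{p-1}\rceil$ copies of $B_{p-1}(r^{p-1})$. Every vertex has degree $r^{(p-1)(p-2)}=\Theta(d_N)$. The two families again have $\Theta(N)$ and $\Theta(a_N)$ vertices.

Since $p-1\ge3$, both lines of (5.1) apply to both families. They give $F_N=O(1)$ below $(1-1/p)\beta_{p-1}$, and $F_N=\Theta(a_N)$ between this point and $\beta_p$. The interval is nonempty because $\beta_{p-1}\le\beta_p$. The statements about optimal rates follow from Proposition 2.2. $\square$

### 5.3. Proof of Theorem 2.6

Theorem 2.3(1) with $\kappa=1$ shows that every threshold lies in $[1/p,\beta_p]$. We attain all these values by interpolation.

Let $n>p$ be prime. On $\mathbb Z_n\times[p]$, define for $c=1,\dots,n-1$ the perfect matchings
$$
\begin{aligned}
\mathcal M_c&=\big\{\{(x+c,1),(x,2),\dots,(x,p)\}:x\in\mathbb Z_n\big\},\\
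\mathcal M'_c&=\big\{\{(x+c,1),(x+2c,2),\dots,(x+pc,p)\}:x\in\mathbb Z_n\big\}.
\end{aligned}
$$
They are pairwise disjoint because $p\ge3$. For $\alpha\in[0,1]$, let $G^\alpha$ consist of $\mathcal M_c$ for $c\le\alpha n$ and $\mathcal M'_c$ for $c>\alpha n$. It is regular of degree $d=n-1$. Denote its Hamiltonian by $H^\alpha$ and its log-partition function by $F^\alpha$. Along any infinite set of primes, put
$$
b(\alpha)=\sup\{\beta:F^\alpha(\beta)=O(1)\}\in[1/p,\beta_p].
$$

All co-degrees of $G^0$ are at most $1$, so $b(0)=\beta_p$ by Proposition 2.5. The hypergraph $G^1$ is $B_2(n)$ with one perfect matching removed, and the two Hamiltonians differ by $O(1)$ uniformly. Hence $b(1)=1/p$, by (5.1) and Lemma 4.1.

We claim that
$$
\Big|\frac1{b(\alpha)}-\frac1{b(\alpha')}\Big|\le p|\alpha-\alpha'|. \tag{5.2}
$$
Let $\alpha\ne\alpha'$. The edges of $G^{\alpha'}$ that are not in $G^\alpha$ form an $r$-regular hypergraph with $r/d\to|\alpha-\alpha'|$. Let $\tilde H$ and $\tilde F$ be its normalized Hamiltonian and log-partition function.

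Fix $0<s_1<b(\alpha)$ and $0<s_2<1/p$, and define $\beta$ by $1/\beta=1/s_1+r/(ds_2)$. By (4.1), adding edges of the same weight increases the partition function. Together with Hölder's inequality, this gives
$$
F^{\alpha'}(\beta)\le\log\mathbb E_0e^{\beta H^\alpha+\beta(r/d)\tilde H}\le F^\alpha(s_1)+\tilde F(s_2).
$$
The right side is bounded, by Lemma 4.1. Letting $s_1\uparrow b(\alpha)$ and $s_2\uparrow1/p$, and then exchanging $\alpha$ and $\alpha'$, proves (5.2).

Choose a set of primes along which $G^\alpha$ has a threshold for every rational $\alpha$. Passing to a further subsequence does not change $b$ at rational points. By (5.2), it does not change $b$ anywhere. Thus $F^\alpha(\beta)\to\infty$ for every $\alpha$ and every $\beta>b(\alpha)$, so $G^\alpha$ has threshold $b(\alpha)$. By continuity, $b$ takes every value in $[1/p,\beta_p]$. $\square$

## Appendix A. Proof of Proposition 2.2

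**Part (1).** We use a self-normalized form of the second moment argument in [4, 13]. Put
$$
S=\sum_im_i\big(x_i-\tanh(p\beta m_i)\big),\qquad V=1+\sum_im_i^2,\qquad r_j=|m_j|+\sum_iW_{ij}|m_i| .
$$
Then $|m_i|\le\kappa$, $r_j\le C$ and $\sum_j|m_j|r_j\le CV$.

Let $x^j$ be $x$ with its $j$-th coordinate flipped. This flip leaves $m_j$ unchanged, changes $H_N=\sum_ix_im_i$ by $2p|m_j|$, and changes $m_i$ by at most $2pW_{ij}$. The derivatives of $y^2$ and $y\tanh(p\beta y)$ are bounded by $C|y|$. Therefore
$$
|S(x)-S(x^j)|+|V(x)-V(x^j)|\le C\big(r_j(x)+r_j(x^j)\big)\le C .
$$
With $f=S/V$, it follows that each of $V$, $1+|f|$ and $\mathbb P_\beta(x)$ changes by a bounded factor under a flip. It also follows that
$$
|f(x)-f(x^j)|\le C\big(q_j(x)+q_j(x^j)\big),\qquad q_j=\frac{r_j(1+|f|)}V .
$$

The conditional mean of $X_j$ given the other spins is $\tanh(p\beta m_j)$. Conditioning each summand of $S$ in this way gives
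$$
\begin{aligned}
\mathbb E_\beta\frac{S^2}V=\mathbb E_\beta[Sf]
&\le\sum_j\mathbb E_\beta\big[|m_j|\,|f(X)-f(X^j)|\big]\\
&\le C\,\mathbb E_\beta\sum_j|m_j|q_j\le C\,\mathbb E_\beta(1+|f|).
\end{aligned}
$$
Since $f^2\le S^2/V$, we conclude that $\mathbb E_\beta[S^2/V]\le C$. In addition,
$$
\mathbb P_\beta\big(\beta H_N<F_N(\beta)/2\big)\le e^{-F_N(\beta)/2}.
$$

For a large constant $M$, both $|S|\le M\sqrt V$ and $\beta H_N\ge F_N(\beta)/2$ therefore hold with probability at least $1-C/M^2-o(1)$. On this event,
$$
\frac{F_N(\beta)}{2\beta}\le H_N\le |S|+p\beta V\le(M+p\beta)V,
$$
so $V\ge c_MF_N(\beta)\to\infty$. The function $b\mapsto H_N-\sum_im_i\tanh(pbm_i)$ equals $S$ at $\beta$, and its derivative is at most $-c(V-1)$ on $[0,2\beta]$. For large $N$, its unique zero thus lies within $CM/\sqrt V\le C_M/\sqrt{F_N(\beta)}$ of $\beta$.

**Part (2).** For $0\le b<b'$,
$$
\mathrm{KL}(\mathbb P_b\,\|\,\mathbb P_{b'})=F_N(b')-F_N(b)-(b'-b)F_N'(b)\le F_N(b').
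$$
The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$, by the Bretagnolle–Huber inequality. If $F_N(b_2)$ is bounded, there is no consistent test between $b_1$ and $b_2$, and hence no estimator consistent at both.

**Part (3).** Put $\ell=(b_2-b_1)/2$, $n=\lceil\sqrt{2+2F_N(b_2)}\rceil$ and $h=\ell/n$. By convexity, $0\le F_N'\le F_N(b_2)/\ell$ on $[b_1,b_1+\ell]$. Divide this interval into $n$ equal parts. On one of them, say $[b,b+h]$,
$$
\mathrm{KL}(\mathbb P_b\,\|\,\mathbb P_{b+h})\le h\big(F_N'(b+h)-F_N'(b)\big)\le\frac{F_N(b_2)}{n^2}\le\frac12 .
$$
By Pinsker's inequality, the two laws are within $1/2$ in total variation. Under at least one of them, any estimator has error at least $h/2$ with probability at least $1/4$. $\square$
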